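\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{deff}{Definition}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title[Optimal large deviations for the Ornstein-Uhlenbeck process]
{Optimal large deviations under a concentration constraint for the Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bercu and Richou proved a concentration inequality for the maximum likelihood estimator of the drift $\theta$ of a scalar Ornstein-Uhlenbeck process, started at zero and observed up to time $T$. We determine how far it can be improved by changing the estimator. Among all estimators which obey their inequality in the stable case, up to a constant factor, we find the smallest possible probability of an error of fixed size $x>0$ as $T$ goes to infinity. If $x>2\theta$, one can gain a factor $\exp(-(\gamma+o(1))T^{1/3}(\log T)^{2/3})$, and no more. If $x=2\theta$ or $x<2\theta$, the optimal probability is equivalent to a constant times $T^{1/8}e^{-\theta T}$ or $T^{1/2}e^{-\theta T}$, respectively. The three constants are explicit. The maximum likelihood estimator attains none of these bounds. We construct a single estimator which attains them all and which satisfies the original inequality, up to a universal factor, for every drift.
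\end{abstract}

\maketitle

\section{INTRODUCTION}

Let $\dP_\theta$ be the law of the Ornstein-Uhlenbeck process
\begin{equation}
\label{OU}
dX_t=\theta X_t\,dt+dB_t,\qquad X_0=0,
\end{equation}
driven by a standard Brownian motion $(B_t)$. The real parameter $\theta$ has to be recovered from the path on $[0,T]$. The cases $\theta<0$, $\theta=0$ and $\theta>0$ are called stable, unstable and explosive. In terms of the energy $S_T=\int_0^TX_t^2dt$, the maximum likelihood estimator (MLE) is
$$
\wh\theta_T=\frac{X_T^2-T}{2S_T}.
$$
Bercu and Richou \cite[Theorem 3.1]{BR16} obtained a concentration inequality (CI) covering the three cases. After a change of variable, it says that for all $\theta\in\dR$ and $T,x>0$, $\dP_\theta(|\wh\theta_T-\theta|\geq x)\leq\beta_T(\theta,x)$, where
\begin{equation}
\label{BETA}
\beta_T(\theta,x)=2\inf_{\vp>|\theta|}\exp\Bigl(-\frac{x^2}{2(x^2+\vp^2-\theta^2)}\Bigl(T(\vp+\theta)-\log\frac{2\vp}{\vp-\theta}\Bigr)\Bigr).
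\end{equation}
This bound decays exponentially in $T$, with exponent
\begin{equation}
\label{EXPO}
\cE(\theta,x)=\left\{\begin{array}{ccl}
\dfrac{x^2}{4(x-\theta)}&\text{if}&x\geq2\theta,\vspace{1ex}\\
\theta&\text{if}&x\leq2\theta.
\end{array}\right.
\end{equation}
Borrowing a word from \cite{BCS12}, we call the region $0<x<2\theta$ the valley. This paper answers the following question: how small can $\dP_\theta(|\wt\theta_T-\theta|\geq x)$ be made at a given point $(\theta,x)$ by an estimator $\wt\theta_T$ which keeps the CI, up to a constant factor, at the other points?

\medskip
For the MLE itself, much is known. Its large deviation principle is due to Florens-Landais and Pham \cite{FP99} in the stable case and to Bercu, Coutin and Savy \cite{BCS12} in the other two. Sharp expansions were obtained by Bercu and Rouault \cite{BR02} and in \cite{BCS12}. In particular, for $x>2\theta$, the error probability of the MLE has exact order $T^{-1/2}e^{-T\cE(\theta,x)}$. Related inequalities in discrete time may be found in \cite{GR19} and \cite{TK19}.

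\medskip
For general estimators, the classical argument of Bahadur \cite{B60} shows that consistency forbids any exponent larger than $\cE$, and we claim nothing new at this scale. Optimal exponents are studied in general models by Kester and Kallenberg \cite{KK86}. Beyond the exponent, the closest results that we know of are those of Akahira \cite{A10} and Ermakov \cite{E12}. The former shows that, in exponential families, the MLE has optimal tails up to the second order among asymptotically median unbiased estimators. The latter gives sharp minimax bounds for moderate deviations. We impose no unbiasedness and we keep $x$ fixed. It turns out that the MLE is then beaten at every point, and that the optimal error probability is
$$
\left\{\begin{array}{lcl}
\exp\bigl(-T\cE(\theta,x)-(\gamma(\theta,x)+o(1))\,T^{1/3}(\log T)^{2/3}\bigr)&\text{if}&x>2\theta,\vspace{1ex}\\
(c_0+o(1))\,(\theta T)^{1/8}e^{-\theta T}&\text{if}&x=2\theta,\vspace{1ex}\\
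(c(x/\theta)+o(1))\,(\theta T)^{1/2}e^{-\theta T}&\text{if}&x<2\theta,
\end{array}\right.
$$
with explicit positive constants. The lower bounds only require the CI in the stable case. They are reached by one estimator, which depends neither on $\theta$ nor on $x$.

\medskip
The improvement comes from an asymmetry which is visible in the rate functions of \cite{BCS12}, \cite{FP99} and which is also pointed out in \cite{TK19}. The MLE underestimates $\theta$ more easily than it overestimates it, so that a two-sided inequality leaves some room on the right. We measure this room exactly and we push the estimator upwards until it is used up. Our lower bounds rest on the Neyman-Pearson principle that accuracy at one parameter has a price at another, as in \cite{B60} or in the constrained risk inequality of Brown and Low \cite{BL96}. From \cite{BR16} we take the idea of working with the couple $(X_T,S_T)$ and of changing the drift by Girsanov's formula.

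\medskip
Section \ref{S-LD} introduces the estimator and states the three optimality theorems. Section \ref{S-CI} contains its non-asymptotic bounds. Appendix A collects some tools, and the results of Sections \ref{S-LD} and \ref{S-CI} are proved in Appendices B and C.

\section{Large deviations.}
\label{S-LD}

By an estimator, we mean any family $(\wt\theta_T)$ such that $\wt\theta_T$ is a measurable function of the path on $[0,T]$.

\begin{deff}
An estimator belongs to the class $\cC$ if there is a constant $K$ such that, for all $\theta<0$ and $T,x>0$,
\begin{equation}
\label{CLASS}
\dP_\theta\bigl(|\wt\theta_T-\theta|\geq x\bigr)\leq Ke^{-T\cE(\theta,x)}.
\end{equation}
\end{deff}

For $\theta\leq0$, the bound $\beta_T$ lies between $2e^{-T\cE}$ and $3e^{-T\cE}$, see Lemma \ref{L-BETA}. Thus $\cC$ consists of the estimators which satisfy the CI of \cite{BR16} in the stable case, up to a constant factor. It contains the MLE.

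Our estimator is made of three pieces. For $\mu\geq0$, let
$$
f(\mu)=\Bigl(\frac{3\mu}{4}\Bigr)^{1/3}(\log_+\mu)^{2/3},\qquad F(\mu)=\mu+f(\mu),
$$
where $\log_+=\max(\log,0)$. The function $F$ is an increasing bijection of $[0,\infty)$. With $\ve_T=(1+T)^{-3/5}$, set
\begin{gather*}
\theta_T^\flat=-\frac1TF^{-1}\Bigl(\frac{T^2}{2S_T}\Bigr),\qquad\qquad R_T=\frac{X_T^2+T}{2S_T},\\
\theta_T^\sharp=\frac{2X_T^2+3T^{1/3}|X_T|^{4/3}-(1+\ve_T)T}{2S_T},
\end{gather*}
and
\begin{equation}
\label{STAR}
\theta_T^*=\max\Bigl(\wh\theta_T,\ \theta_T^\flat,\ \min(\theta_T^\sharp,R_T)\Bigr).
\end{equation}
Since $\theta_T^\flat<0<R_T$, we always have $\wh\theta_T\leq\theta_T^*\leq R_T$. Theorem \ref{T-CI} below shows that $(\theta_T^*)$ belongs to $\cC$.

\begin{rem}
The difference $\theta_T^*-\wh\theta_T$ is $O_{\dP}((\log T/T)^{2/3})$ in the stable case, and it is at most $T/S_T=O_{\dP}(Te^{-2\theta T})$ in the explosive case. Hence $\theta_T^*$ has the same Gaussian and Cauchy limit laws as the MLE in these two cases.
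\end{rem}

\subsection{Outside the valley}

Our first result covers all errors in the stable and unstable cases, and large errors in the explosive case.

\begin{thm}
\label{T-OUT}
Let $\theta\in\dR$ and $x>\max(0,2\theta)$, and denote
$$
\gamma(\theta,x)=\frac{x(x-2\theta)}{4(x-\theta)^2}\Bigl(\frac{3(x-\theta)}{4}\Bigr)^{1/3}.
$$
Every estimator of $\cC$ satisfies
\begin{equation}
\label{OUT}
\liminf_{T\to\infty}\frac{\log\dP_\theta(|\wt\theta_T-\theta|\geq x)+T\cE(\theta,x)}{T^{1/3}(\log T)^{2/3}}\geq-\gamma(\theta,x).
\end{equation}
For $(\theta_T^*)$, the limit exists and equality holds.
\end{thm}

\noindent
For the MLE, the limit in \eqref{OUT} is zero, by the expansions of \cite{BCS12}, \cite{BR02} recalled above.

\subsection{The edge of the valley}

At $x=2\theta$, the constant $\gamma$ vanishes and only a polynomial gain is possible.

\begin{thm}
\label{T-EDGE}
Let $\theta>0$. Every estimator of $\cC$ satisfies
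\begin{equation}
\label{EDGE}
\liminf_{T\to\infty}\frac{e^{\theta T}}{(\theta T)^{1/8}}\,\dP_\theta\bigl(|\wt\theta_T-\theta|\geq2\theta\bigr)\geq\frac1\pi\Bigl(\frac23\Bigr)^{3/4}\Gamma\Bigl(\frac78\Bigr).
\end{equation}
For $(\theta_T^*)$, the limit exists and equality holds. For the MLE, the same probability is at least of order $T^{1/4}e^{-\theta T}$.
\end{thm}

\subsection{Inside the valley}

For $x<2\theta$, the choice $\vp=\theta+1/T$ in \eqref{BETA} gives $\beta_T(\theta,x)=O(\sqrt Te^{-\theta T})$. No estimator of $\cC$ improves on this order.

\begin{thm}
\label{T-IN}
Let $0<x<2\theta$ and denote
\begin{equation}
\label{DEFP}
p=\frac{2\sqrt{2\theta-x}}{\sqrt{2\theta-x}+\sqrt{3(2\theta+x)}}.
\end{equation}
Every estimator of $\cC$ satisfies
\begin{equation}
\label{IN}
\liminf_{T\to\infty}\frac{e^{\theta T}}{\sqrt{\theta T}}\,\dP_\theta\bigl(|\wt\theta_T-\theta|\geq x\bigr)\geq\frac{2}{\sqrt\pi}\,p^{3/2}.
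\end{equation}
For $(\theta_T^*)$, the limit exists and equality holds. For the MLE,
\begin{equation}
\label{INMLE}
\lim_{T\to\infty}\frac{e^{\theta T}}{\sqrt{\theta T}}\,\dP_\theta\bigl(|\wh\theta_T-\theta|\geq x\bigr)=\frac{2}{\sqrt\pi}\sqrt{\frac{2\theta-x}{x}}.
\end{equation}
\end{thm}

\noindent
The ratio of the constant in \eqref{INMLE} to the optimal one is $\bigl(3/(p(2-2p-p^2))\bigr)^{1/2}$. It is always at least $\sqrt6$, it equals $\sqrt8$ for $x=\theta$, and it tends to infinity as $x$ goes to zero.

\begin{rem}
The lower bounds survive a weakening of \eqref{CLASS}. As noted in the proofs, \eqref{IN} remains true if $K$ is replaced by $e^{o(T)}$. If $K$ is replaced by $K(1+T)^r$ with $r>0$, then \eqref{OUT} holds with $(1+6r)^{2/3}\gamma$ in place of $\gamma$.
\end{rem}

\begin{rem}
In the arXiv version of \cite{BCS12}, the expansions (3.9) and (3.12) for the MLE in the valley and at its edge carry the factors $T^{-1/2}$ and $T^{-1/4}$. These powers cannot be correct, since $d\dP_\theta/d\dP_{-\theta}\geq e^{-\theta T}$. Our formula \eqref{INMLE} agrees with the constant in (3.9), and with (3.14) of the same paper, which treats $x=\theta$. We use none of these three expansions.
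\end{rem}

\section{Concentration inequalities.}
\label{S-CI}

The above gains cost at most a constant factor in the CI, whatever the drift.

\begin{thm}
\label{T-CI}
There is a universal constant $C$ such that, for all $\theta\in\dR$ and $T,x>0$,
\begin{equation}
\label{CI}
\dP_\theta\bigl(|\theta_T^*-\theta|\geq x\bigr)\leq C\beta_T(\theta,x).
\end{equation}
In particular, $(\theta_T^*)$ belongs to $\cC$.
\end{thm}

\begin{thm}
\label{T-CIE}
For all $\theta>0$ and $T,x>0$,
\begin{equation}
\label{CIE}
\dP_\theta\bigl(|\theta_T^*-\theta|\geq x\bigr)\leq4\Bigl(1+\frac\theta x\Bigr)\exp\Bigl(-\theta T-\frac{Tx^2}{4(\theta+x)}\Bigr)+2\sqrt{\frac{\theta T}{\pi(e^{2\theta T}-1)}}.
\end{equation}
\end{thm}

\noindent
For comparison, assume that $\theta T\geq1$ and $\theta e^{-\theta T/2}\leq x\leq\theta$. Then the right-hand side of \eqref{CIE} is at most $(8\theta/x+2\sqrt{\theta T})e^{-\theta T}$, whereas $\beta_T(\theta,x)\geq(\theta/x)\sqrt{\theta T/2}\,e^{-\theta T}$ by Lemma \ref{L-BETA}. The product of the two large factors has become their sum.

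\section*{Appendix A \\ Change of probability and Gaussian approximation.}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}

The letter $C$ stands for a positive constant which may change from line to line. It is universal, except in Sections B.1 to B.3 where it may depend on the fixed parameters. We write
$$
U_T=\frac{X_T^2}{T},\qquad V_T=\frac{S_T}{T},\qquad J_\theta(m)=\frac{(m+\theta)^2}{4m}.
$$
By the formulas of Girsanov and It\^o, the laws of the path on $[0,T]$ satisfy
\begin{equation}
\label{GIR}
\frac1T\log\frac{d\dP_\theta}{d\dP_\vp}=\frac{\theta-\vp}{2}\bigl(U_T-1-(\theta+\vp)V_T\bigr).
\end{equation}
For $\vp=-m<0$, this can be rewritten as
\begin{equation}
\label{GIRM}
\log\frac{d\dP_\theta}{d\dP_{-m}}=-TJ_\theta(m)+\frac{m+\theta}{2}X_T^2+\frac{m^2-\theta^2}{2}\Bigl(S_T-\frac{T}{2m}\Bigr).
\end{equation}
Under $\dP_{-m}$, $X_T$ is a centered Gaussian variable with variance at most $1/(2m)$. Hence, for $k<m$,
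\begin{equation}
\label{MGF}
\dE_{-m}\bigl[\exp(kX_T^2)\bigr]\leq\max\bigl(1,(1-k/m)^{-1/2}\bigr).
\end{equation}
For $\theta>0$, the density of $X_T$ under $\dP_\theta$ is
\begin{equation}
\label{DENS}
\xi\mapsto\sqrt{\frac{\theta}{\pi(e^{2\theta T}-1)}}\exp\Bigl(-\frac{\theta\xi^2}{e^{2\theta T}-1}\Bigr).
\end{equation}
Still for $\theta>0$, we shall use the classical bridge decomposition
\begin{equation}
\label{BRIDGE}
X_t=X_T\psi(t)+Y_t,\qquad\psi(t)=\frac{\sinh\theta t}{\sinh\theta T}.
\end{equation}
Since $\mathrm{Cov}(X_t,X_T)=e^{\pm\theta T}\sinh(\theta t)/\theta$ under $\dP_{\pm\theta}$, the process $Y$ is independent of $X_T$ under both laws. Its distribution is the same under both, because $d\dP_\theta/d\dP_{-\theta}$ only depends on $X_T$. Moreover $\psi(t)\leq e^{-\theta(T-t)}$, so that, with the notation of $L^2[0,T]$,
\begin{equation}
\label{SBRIDGE}
S_T=\|Y\|^2+2X_T\langle\psi,Y\rangle+X_T^2\|\psi\|^2,\qquad\|\psi\|^2\leq\frac{1}{2\theta}.
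\end{equation}

We quote one consequence of the large deviation principle for the MLE, see \cite{FP99}, \cite{BCS12} or \cite[Corollaries 2.1 and 2.2]{BR16}. For $a\geq0$ and $x>0$,
\begin{equation}
\label{LDPMLE}
\lim_{T\to\infty}-\frac1T\log\dP_{-a}(\wh\theta_T\geq x-a)=\left\{\begin{array}{ccl}
\dfrac{x^2}{4(a-x)}&\text{if}&3x\leq2a,\vspace{1ex}\\
2x-a&\text{if}&3x\geq2a.
\end{array}\right.
\end{equation}
This limit is strictly larger than $\cE(-a,x)=x^2/(4(a+x))$. In the second case, this is because $2x-a\geq x/2$.

\begin{lem}
\label{L-BE}
Let $m>0$. Under $\dP_{-m}$, the covariance operator of $X$ on $L^2[0,T]$ has norm at most $m^{-2}$, and $S_T$ has mean $T/(2m)+O(1)$ and variance $T/(2m^3)+O(1)$ as $T\to\infty$. In addition, if $\Phi$ is the $\cN(0,1)$ distribution function, then for all $T>0$,
\begin{equation}
\label{BE}
\sup_{t\in\dR}\Bigl|\dP_{-m}\Bigl(\sqrt{\frac{2m^3}{T}}\Bigl(S_T-\frac{T}{2m}\Bigr)\leq t\Bigr)-\Phi(t)\Bigr|\leq\frac{C}{\sqrt{mT}}.
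\end{equation}
\end{lem}

\begin{proof}
By Brownian scaling, we may take $m=1$. The covariance kernel $(e^{-|t-s|}-e^{-t-s})/2$ is nonnegative and its integral in one variable is at most $1$. Its eigenvalues $\lambda_j$ are therefore at most $1$. Direct integration gives $\sum\lambda_j=T/2+O(1)$ and $2\sum\lambda_j^2=T/2+O(1)$. We have $S_T=\sum\lambda_j\xi_j^2$ with independent $\cN(0,1)$ variables $\xi_j$, and $\sum\lambda_j^3\leq\sum\lambda_j^2$. For large $T$, the Berry-Esseen theorem for independent summands gives an error $C/\sqrt T$ for the exactly standardized variable. Replacing the mean and the variance by $T/2$ adds an error of the same order. For bounded $T$, \eqref{BE} is trivial.
\end{proof}

\begin{lem}
\label{L-BETA}
We always have $\beta_T(\theta,x)\geq2e^{-T\cE(\theta,x)}$. If $\theta\leq0$, then $\beta_T(\theta,x)\leq3e^{-T\cE(\theta,x)}$. If $0<x\leq\theta$, then
$$
\beta_T(\theta,x)\geq\sqrt{1+L}\,e^{-L}\qquad\text{where}\qquad L=\max\bigl(0,\theta T-\log(\theta/x)\bigr).
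$$
\end{lem}

\begin{proof}
With $v=\vp+\theta>\max(0,2\theta)$, the coefficient of $-T$ in \eqref{BETA} is $x^2/(2(x^2/v+v-2\theta))$. Its supremum is its value at $v=\max(x,2\theta)$, namely $\cE(\theta,x)$. As $2\vp\geq\vp-\theta$, the first claim follows. If $\theta\leq0$, the choice $\vp=x-\theta$ gives $\beta_T\leq2^{5/4}e^{-T\cE}$.

For the last claim, let $\eta=(\vp^2-\theta^2)/x^2$. Since $\theta T\leq L+\log(\theta/x)$,
$$
T(\vp-\theta)\leq\frac\eta2\Bigl(\frac x\theta\Bigr)^2\theta T\leq\frac\eta2(1+L).
$$
We also have $2\vp/(\vp-\theta)\geq\theta^2/(\eta x^2)$ and $\log\eta\leq\eta(1+L)/2-\log(1+L)$. Therefore
\begin{align*}
T(\vp+\theta)-\log\frac{2\vp}{\vp-\theta}&\leq2L-\log(1+L)+\eta(1+L)\\
&\leq(1+\eta)\bigl(2L+1-\log(1+L)\bigr),
\end{align*}
which yields $\beta_T\geq2e^{-1/2}\sqrt{1+L}\,e^{-L}$.
\end{proof}

\section*{Appendix B \\ Proofs of the large deviation results.}
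\setcounter{section}{2}
\setcounter{equation}{0}
\setcounter{lem}{0}

We begin with an identity which serves for both lower and upper bounds. It associates with each constraint \eqref{CLASS} an explosive drift $\rho$ and a half-plane for $(U_T,V_T)$.

\begin{lem}
\label{L-KEY}
For $a\geq0$ and $s>0$, let
$$
p=\frac{s}{a+s},\qquad\rho=\frac{a^2+as+s^2}{a+2s},\qquad\kappa=\frac{s(a+s)(2a+s)}{4(a+2s)^2}.
$$
Then $\rho\geq s/2$, $\kappa\geq s/16$, and
\begin{equation}
\label{KEY}
\frac1T\log\frac{d\dP_\rho}{d\dP_{-a}}=\cE(-a,s)-\rho+\kappa\Delta_T
\end{equation}
where $\Delta_T=2(1+1/p)U_T+p^2-1-2(s-a)V_T$.
\end{lem}

\begin{proof}
The two inequalities are immediate. With $\nu=s/(a+2s)$, we have $1+1/p=1/\nu$, $\rho-a=\nu(s-a)$ and $4\kappa=\nu(\rho+a)$. So the coefficients of $U_T$ and $V_T$ are the same in \eqref{KEY} and \eqref{GIR}. The constant terms agree because
$$
\frac{\rho-a}{2}+\kappa(1-p^2)=\frac{s(s-a)}{2(a+2s)}+\frac{as(2a+s)}{4(a+s)(a+2s)}=\frac{s^2}{4(a+s)}.
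$$
\end{proof}

The estimator $\theta_T^\sharp$ is obtained from the envelope of these half-planes, through the identity
\begin{equation}
\label{AMGM}
\inf_{q>0}\Bigl(\frac{2u}{q}+q^2\Bigr)=3u^{2/3},\qquad u\geq0.
\end{equation}

\begin{lem}
\label{L-SHARP}
For all $\theta\leq0$ and $T,x>0$,
$$
\dP_\theta(\theta_T^\sharp\geq\theta+x)\leq3\exp\Bigl(-T\cE(\theta,x)-\frac{T\ve_Tx}{16}\Bigr).
$$
\end{lem}

\begin{proof}
If $Tx\leq1$, the right-hand side is at least $3e^{-5/16}>1$. So assume that $Tx\geq1$, and apply Lemma \ref{L-KEY} with $a=-\theta$ and $s=x$. By \eqref{AMGM}, $\theta_T^\sharp\geq x-a$ implies $\Delta_T\geq\ve_T$. With $Q=T\kappa(\Delta_T-\ve_T)$, \eqref{KEY} gives
$$
\dP_{-a}(Q\geq0)=e^{-T(\cE(-a,x)-\rho+\kappa\ve_T)}\,\dE_\rho\bigl[e^{-Q}\rI_{\{Q\geq0\}}\bigr].
$$
We use \eqref{SBRIDGE} with drift $\rho$. Given $Y$, we can write $Q=A(X_T-\xi_0)^2-b$ for some real numbers $\xi_0$ and $b$, where by \eqref{GIR}
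$$
A=\frac{\rho+a}{2}\bigl(1-(\rho-a)\|\psi\|^2\bigr)\geq\frac\rho4.
$$
The Lebesgue integral of $e^{-Q}\rI_{\{Q\geq0\}}$ in the variable $X_T$ is at most $\sqrt{\pi/A}$. This is clear if $b\leq0$. If $b>0$, write $|X_T-\xi_0|=\sqrt{b/A}+t$ with $t\geq0$ and observe that $Q\geq At^2$. Together with \eqref{DENS}, this shows that
$$
\dE_\rho\bigl[e^{-Q}\rI_{\{Q\geq0\}}\bigr]\leq\frac{2}{\sqrt{e^{2\rho T}-1}}\leq3e^{-\rho T},
$$
since $2\rho T\geq Tx\geq1$. We conclude with $\kappa\geq x/16$.
\end{proof}

The tails of $\theta_T^\flat$ are tails of the energy. Indeed, for $\mu>0$ and $m=F(T\mu)/T$,
\begin{equation}
\label{FLAT}
\{\theta_T^\flat\leq-\mu\}=\Bigl\{S_T\leq\frac{T}{2m}\Bigr\},\qquad\{\theta_T^\flat\geq-\mu\}=\Bigl\{S_T\geq\frac{T}{2m}\Bigr\}.
\end{equation}

\begin{lem}
\label{L-TAILS}
Let $T>0$. If $m>|\theta|$, then
\begin{equation}
\label{SLOW}
\dP_\theta\Bigl(S_T\leq\frac{T}{2m}\Bigr)\leq\sqrt{\frac{2m}{m-\theta}}\,e^{-TJ_\theta(m)}.
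\end{equation}
If $0<m<a$, then
\begin{equation}
\label{SUP}
\dP_{-a}\Bigl(S_T\geq\frac{T}{2m}\Bigr)\leq e^{-TJ_{-a}(m)},
\end{equation}
and if moreover $a\leq2m$, then
\begin{equation}
\label{SUPP}
\dP_{-a}\Bigl(S_T\geq\frac{T}{2m}\Bigr)\leq\frac{C\sqrt m}{(a-m)\sqrt T}\,e^{-TJ_{-a}(m)}.
\end{equation}
Finally, if $\theta>0$ and $x>0$, then
\begin{equation}
\label{RT}
\dP_\theta\bigl(|R_T-\theta|\geq x\bigr)\leq4\Bigl(1+\frac\theta x\Bigr)\exp\Bigl(-\theta T-\frac{Tx^2}{4(\theta+x)}\Bigr),
\end{equation}
and the exponent $\theta+x^2/(4(\theta+x))$ is strictly larger than $\cE(\theta,x)$.
\end{lem}

\begin{proof}
On the event in \eqref{SLOW}, the last term of \eqref{GIRM} is nonpositive, and we apply \eqref{MGF} with $k=(m+\theta)/2$. Next, let $W=S_T-T/(2m)$ and $\nu=(a^2-m^2)/2$. By \eqref{GIRM}, $e^{TJ_{-a}(m)}\dP_{-a}(W\geq0)$ is at most
$$
\dE_{-m}\bigl[e^{-\nu W}\rI_{\{W\geq0\}}\bigr]=\int_0^\infty\nu e^{-\nu t}\,\dP_{-m}(0\leq W\leq t)\,dt.
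$$
This is at most $1$, which is \eqref{SUP}. By \eqref{BE}, it is also at most $C(m^{3/2}/\nu+m^{-1/2})/\sqrt T$. We obtain \eqref{SUPP} from $\nu\geq m(a-m)$ and $a-m\leq m$.

For \eqref{RT}, consider the event $\{R_T\geq m\}$ with $m=\theta+x$ and, if $x<\theta$, the event $\{R_T\leq m\}$ with $m=\theta-x$. On each of them, $(m^2-\theta^2)W\leq(m^2-\theta^2)X_T^2/(2m)$, so that \eqref{GIRM} yields
$$
\log\frac{d\dP_\theta}{d\dP_{-m}}\leq-T\Bigl(\theta+\frac{x^2}{4m}\Bigr)+\Bigl(m-\frac{x^2}{4m}\Bigr)X_T^2.
$$
The bound \eqref{MGF} becomes $\max(1,2m/x)\leq2(1+\theta/x)$, and \eqref{RT} follows. The last claim is obvious for $x\leq2\theta$. For $x>2\theta$, the difference of the two exponents is $\theta-\theta x^2/(2(x^2-\theta^2))\geq\theta/3$.
\end{proof}

In each of the three proofs below, we establish the lower bound for $\cC$ and the matching upper bound for $(\theta_T^*)$. This is enough by Theorem \ref{T-CI}, whose proof does not use the theorems of Section \ref{S-LD}.

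\bigskip
\begin{center}
{\small B.1. OUTSIDE THE VALLEY.}
\end{center}

\begin{proof}[Proof of Theorem \ref{T-OUT}]
Let $\mu=x-\theta>|\theta|$ and $b_T=(3\mu/4)^{1/3}(\log T/T)^{2/3}$. We have $J_\theta(\mu)=\cE(\theta,x)$ and $J_\theta'(\mu)=(\mu^2-\theta^2)/(4\mu^2)$. Hence, whenever $m-\mu\sim\lambda b_T$ with $\lambda>0$,
\begin{equation}
\label{TAYLOR}
TJ_\theta(m)=T\cE(\theta,x)+(\lambda+o(1))\,\gamma(\theta,x)\,T^{1/3}(\log T)^{2/3}.
\end{equation}

\emph{Lower bound.} Fix $\alpha>1$ and set
$$
s=\Bigl(\frac{\alpha\mu^2\log T}{6T}\Bigr)^{1/3},\qquad a=\mu+s,\qquad m=\mu+\frac{3s^2}{\mu}=\mu+\alpha^{2/3}b_T.
$$
Consider the events
$$
A=\{\wt\theta_T>-\mu\},\qquad D=\Bigl\{0\leq S_T-\frac{T}{2m}\leq\frac1s,\ X_T^2\leq\frac1s\Bigr\}.
$$
Since $1/(s\sqrt T)=T^{-1/6+o(1)}$ and $\dP_{-m}(X_T^2>1/s)\leq2e^{-m/s}$, it follows from \eqref{BE} that
\begin{equation}
\label{PD}
\dP_{-m}(D)=T^{-1/6+o(1)}.
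\end{equation}
As $a-m=O(s)$, \eqref{GIRM} shows that $d\dP_{-m}/d\dP_{-a}\leq Ce^{TJ_{-a}(m)}$ on $D$. By \eqref{CLASS}, $\dP_{-a}(A)\leq Ke^{-T\cE(-a,s)}$. Furthermore,
\begin{align*}
J_{-a}(m)&=\frac{(s-3s^2/\mu)^2}{4m}=\frac{s^2}{4\mu}-\frac{3s^3}{2\mu^2}+O(s^4),\\
\cE(-a,s)&=\frac{s^2}{4(\mu+2s)}=\frac{s^2}{4\mu}-\frac{s^3}{2\mu^2}+O(s^4),
\end{align*}
and $Ts^4\to0$. Consequently,
\begin{equation}
\label{PAD}
\dP_{-m}(A\cap D)\leq CKe^{-Ts^3/\mu^2}=CKT^{-\alpha/6}.
\end{equation}
Comparing \eqref{PD} and \eqref{PAD}, we get $\dP_{-m}(D\setminus A)\geq1/T$ for large $T$. Because $m>|\theta|$, the last two terms in the expression \eqref{GIRM} of $\log(d\dP_\theta/d\dP_{-m})$ are nonnegative on $D$. Therefore
$$
\dP_\theta(\wt\theta_T\leq\theta-x)\geq\dP_\theta(D\setminus A)\geq\frac1Te^{-TJ_\theta(m)}.
$$
We obtain \eqref{OUT} from \eqref{TAYLOR} by letting $\alpha$ decrease to $1$. If $K$ is replaced by $K(1+T)^r$, the same argument applies to any $\alpha>1+6r$.

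\emph{Upper bound.} Let now $m=F(T\mu)/T$, so that $m-\mu\sim b_T$. By \eqref{FLAT} and \eqref{SLOW},
$$
\dP_\theta(\theta_T^*\leq\theta-x)\leq\dP_\theta(\theta_T^\flat\leq-\mu)\leq Ce^{-TJ_\theta(m)}.
$$
In view of \eqref{TAYLOR}, it remains to check that the right tail of $\theta_T^*$ is negligible compared with this bound. If $\theta>0$, this follows from $\theta_T^*\leq R_T$ and \eqref{RT}. If $\theta=-a\leq0$, we examine the three terms of \eqref{STAR}. The right tail of the MLE has an exponent larger than $\cE(\theta,x)$, by \eqref{LDPMLE}. The event $\{\theta_T^\flat\geq x-a\}$ is empty if $x\geq a$. If $x<a$, then \eqref{FLAT} and \eqref{SUP} show that its exponent is at least $x^2/(4(a-x))>\cE(\theta,x)$. Finally, Lemma \ref{L-SHARP} takes care of $\theta_T^\sharp$, since $T\ve_T\sim T^{2/5}$ dominates $T^{1/3}(\log T)^{2/3}$.
\end{proof}

\bigskip
\begin{center}
{\small B.2. THE EDGE OF THE VALLEY.}
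\end{center}

\begin{proof}[Proof of Theorem \ref{T-EDGE}]
Let $Z_T=1-2\theta V_T$. We first describe the law of $Z_T$ given $X_T$. Under $\dP_{-\theta}$, $\langle\psi,X\rangle$ is the sum of the independent variables $X_T\|\psi\|^2$ and $\langle\psi,Y\rangle$. By Lemma \ref{L-BE}, the variance of $\langle\psi,Y\rangle$ is thus at most $1/(2\theta^3)$. So $S_T-\|Y\|^2$ is bounded in $L^2(\dP_{-\theta})$, by \eqref{SBRIDGE}. Using Lemma \ref{L-BE} again, we see that
$$
N_T=\frac{T-2\theta\|Y\|^2}{\sqrt T}
$$
is bounded in $L^2$ for $T\geq1$ and converges in law to a variable $N$ with $\cN(0,2/\theta)$ distribution. These properties of $\langle\psi,Y\rangle$ and $N_T$ also hold under $\dP_\theta$, as $Y$ has the same law. Given $X_T=\xi$, $\sqrt TZ_T$ is distributed as
\begin{equation}
\label{ZETA}
\zeta_T(\xi)=N_T-\frac{4\theta\xi\langle\psi,Y\rangle+2\theta\xi^2\|\psi\|^2}{\sqrt T}.
\end{equation}
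For each fixed $t$, $\zeta_T(T^{1/8}t)$ converges in law to $N$. By \eqref{DENS}, the density of $T^{-1/8}X_T$ under $\dP_\theta$ is $T^{1/8}e^{-\theta T}\omega_T(t)$, where $\omega_T$ is uniformly bounded for $T\geq1$ and converges pointwise to $\sqrt{\theta/\pi}$. The limit that we are going to find is
$$
\ell=\sqrt{\frac\theta\pi}\int_\dR\dP\bigl(N\geq3|t|^{4/3}\bigr)dt=\sqrt{\frac\theta\pi}\,\frac{\dE[|N|^{3/4}]}{3^{3/4}}=\frac{\theta^{1/8}}{\pi}\Bigl(\frac23\Bigr)^{3/4}\Gamma\Bigl(\frac78\Bigr).
$$

\emph{Lower bound.} For $q>0$, let $a=\theta(1+q)$ and $H(q)=\{Z_T\geq2U_T/q+q^2\}$. On $H(q)$, \eqref{GIR} gives
\begin{align*}
\frac1T\log\frac{d\dP_\theta}{d\dP_{-a}}&=-\theta+\frac{\theta q^2}{4}+\frac{\theta q(2+q)}{4}\Bigl(\frac{2U_T}{q}-Z_T\Bigr)\\
&\leq-\theta+\frac{\theta q^2}{4}(1-2q)\leq-\theta+\frac{\theta q^2}{4(1+2q)}=-\theta+\cE(-a,\theta q).
\end{align*}
Hence \eqref{CLASS} implies that $\dP_\theta(H(q)\cap\{\wt\theta_T>-\theta\})\leq Ke^{-\theta T}$ for all $q$ and $T$. For fixed positive numbers $q_1,\ldots,q_n$, it follows that
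$$
\dP_\theta(\wt\theta_T\leq-\theta)\geq\dP_\theta\Bigl(\bigcup_{j=1}^nH(T^{-1/4}q_j)\Bigr)-nKe^{-\theta T}.
$$
When $X_T=T^{1/8}t$, the union occurs if and only if $\sqrt TZ_T\geq\min_j(2t^2/q_j+q_j^2)$. By Fatou's lemma,
$$
\liminf_{T\to\infty}\frac{e^{\theta T}}{T^{1/8}}\,\dP_\theta(\wt\theta_T\leq-\theta)\geq\sqrt{\frac\theta\pi}\int_\dR\dP\Bigl(N\geq\min_{j\leq n}\Bigl(\frac{2t^2}{q_j}+q_j^2\Bigr)\Bigr)dt.
$$
Take for $(q_j)$ an enumeration of the positive rationals. By \eqref{AMGM} and monotone convergence, the right-hand side increases to $\ell$ as $n\to\infty$, which proves \eqref{EDGE}.

\emph{Upper bound.} By \eqref{RT}, $\dP_\theta(\theta_T^*\geq3\theta)=o(e^{-\theta T})$. If $\theta_T^*\leq-\theta$, then $\wh\theta_T<0$ and $\theta_T^\sharp\leq-\theta$, so that $U_T\leq1$ and $Z_T\geq3U_T^{2/3}-\ve_T$. Therefore
$$
\frac{e^{\theta T}}{T^{1/8}}\,\dP_\theta(\theta_T^*\leq-\theta)\leq\int_{|t|\leq T^{3/8}}\omega_T(t)\,\dP_\theta\bigl(\zeta_T(T^{1/8}t)\geq3|t|^{4/3}-\sqrt T\ve_T\bigr)dt.
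$$
Here $\sqrt T\ve_T$ is at most $1$ and tends to zero. On the domain of integration, $\zeta_T(T^{1/8}t)\leq N_T+4\theta|\langle\psi,Y\rangle|$, which is bounded in $L^2$. By Chebyshev's inequality, the integrand is at most $C\min(1,|t|^{-8/3})$. The integral thus tends to $\ell$ by dominated convergence.

\emph{The MLE.} We have $\wh\theta_T\leq-\theta$ if and only if $Z_T\geq U_T$. By \eqref{ZETA}, when $X_T=T^{1/4}t$, this holds as soon as $N_T-4\theta T^{-1/4}t\langle\psi,Y\rangle\geq2t^2$. Fatou's lemma and \eqref{DENS} give
$$
\liminf_{T\to\infty}\frac{e^{\theta T}}{T^{1/4}}\,\dP_\theta(\wh\theta_T\leq-\theta)\geq\sqrt{\frac\theta\pi}\int_\dR\dP(N\geq2t^2)\,dt>0.
$$
\end{proof}

\bigskip
\begin{center}
{\small B.3. INSIDE THE VALLEY.}
\end{center}

\begin{proof}[Proof of Theorem \ref{T-IN}]
For fixed $u,\delta>0$, \eqref{DENS} and \eqref{RT} show that
\begin{equation}
\label{TWO}
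\dP_\theta(U_T\leq u)\sim2\sqrt{\frac{u\theta T}{\pi}}\,e^{-\theta T},\qquad\dP_\theta\bigl(|R_T-\theta|\geq\delta\bigr)=o(e^{-\theta T}).
\end{equation}
For $q\geq0$, let
$$
h(q)=\frac{2q^3+3q^2-1}{1+q^3}=\frac{(2q-1)(1+q)}{1-q+q^2}.
$$
We have $h'(q)=3q(2-q)/(1-q+q^2)^2$ and $1-h(q)=(2-2q-q^2)/(1-q+q^2)$. So $h$ increases from $-1$ to $1$ on $[0,\sqrt3-1]$, and $h\geq1$ afterwards. Moreover, $(1+h(q))/(3-h(q))=3q^2/(2-q)^2$ on this interval. It follows that the number $p$ given by \eqref{DEFP} is the solution in $(0,\sqrt3-1)$ of
$$
\theta h(p)=\theta-x.
$$

\emph{Lower bound.} Let $k=\theta(1+p)/(1-p+p^2)$ and apply Lemma \ref{L-KEY} with $s=pk$ and $a=(1-p)k>0$. The number $p$ of the lemma is the present one, $\rho=\theta$, and $s-a=\theta h(p)=\theta-x$. Since $2V_T=(1+U_T)/R_T$,
$$
\Delta_T=2\Bigl(1+\frac1p\Bigr)U_T+p^2-1-\frac{\theta}{R_T}\,h(p)(1+U_T).
$$
When $R_T=\theta$, this is an increasing affine function of $U_T$ which vanishes at $p^3$. Given $0<u<p^3$, we can thus find $\delta>0$ such that $\Delta_T\leq-\delta$ on $D=\{U_T\leq u,\ |R_T-\theta|<\delta\}$. By \eqref{KEY} and \eqref{CLASS},
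\begin{align*}
\dP_\theta\bigl(D\cap\{\wt\theta_T>\theta-x\}\bigr)&\leq e^{T(\cE(-a,s)-\theta-\kappa\delta)}\,\dP_{-a}(\wt\theta_T+a>s)\\
&\leq Ke^{-(\theta+\kappa\delta)T}.
\end{align*}
This is $o(e^{-\theta T})$, even if $K=e^{o(T)}$. Hence $\dP_\theta(\wt\theta_T\leq\theta-x)\geq\dP_\theta(D)-o(e^{-\theta T})$. We deduce \eqref{IN} from \eqref{TWO} by letting $u$ increase to $p^3$.

\emph{Upper bound.} We have $\theta_T^\sharp\geq R_T(h(U_T^{1/3})-\ve_T)$. Fix $u>p^3$. On $\{U_T>u\}$,
$$
R_T\Bigl(\min\bigl(1,h(u^{1/3})\bigr)-\ve_T\Bigr)\leq\theta_T^*\leq R_T,
$$
and $\theta\min(1,h(u^{1/3}))>\theta-x$. For $\delta$ small and $T$ large, we therefore have $|\theta_T^*-\theta|<x$ on $\{U_T>u,\ |R_T-\theta|<\delta\}$. It remains to use \eqref{TWO} and to let $u$ decrease to $p^3$.

\emph{The MLE.} We have $\wh\theta_T=R_T(U_T-1)/(U_T+1)$. Let $0<u<(2\theta-x)/x<u'$. If $\delta$ is small and $|R_T-\theta|<\delta$, then $U_T\leq u$ implies $\wh\theta_T\leq\theta-x$, while $U_T>u'$ implies $|\wh\theta_T-\theta|<x$. Thus \eqref{INMLE} also follows from \eqref{TWO}.
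\end{proof}

\section*{Appendix C \\ Proofs of the concentration inequalities.}
\setcounter{section}{3}
\setcounter{equation}{0}
\setcounter{lem}{0}

The main point is that the shift contained in $\theta_T^\flat$ is compatible with the CI at every scale.

\begin{lem}
\label{L-FLAT}
For all $\theta\leq0$ and $T,x>0$, we have $\dP_\theta(\theta_T^\flat\geq\theta+x)\leq Ce^{-T\cE(\theta,x)}$.
\end{lem}

\begin{proof}
The law of $S_T/T^2$ under $\dP_\theta$ is that of $S_1$ under $\dP_{\theta T}$, and $T\cE(\theta,x)=\cE(\theta T,xT)$. So we may take $T=1$. Let $a=-\theta$. As $\theta_1^\flat<0$, we may assume that $\mu=a-x>0$. Denote by $P$ the probability to be bounded, and write
$$
f=f(\mu),\qquad m=\mu+f,\qquad\cE=\cE(-a,x)=\frac{x^2}{4(\mu+2x)}.
$$
Note that $f\leq\mu$ and $f^2\leq C\mu$. There is nothing to prove when $\cE$ is bounded by a universal constant. Since $\cE\leq x^2/(4\mu)$, we may assume that $x\geq\max(2f,\sqrt\mu)$. Then $a-m=x-f\geq x/2$, and \eqref{FLAT} and \eqref{SUP} give $P\leq e^{g-\cE}$, where
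\begin{equation}
\label{GAIN}
g=\cE-\frac{(x-f)^2}{4m}\leq\frac{xf}{2\mu}+\cE-\frac{x^2}{4m}=\frac{xf}{2\mu}-\frac{2x-f}{m}\,\cE.
\end{equation}
In particular $g\leq x(f-\cE)/(2\mu)$, which settles the case $\cE\geq f$.

From now on, $\cE<f$. Choose a universal $\mu_0\geq1$ such that $12f(\mu)\leq\mu$ for $\mu\geq\mu_0$. If $\mu\leq\mu_0$, then $\cE\leq\mu_0$ and we are done. Otherwise $x\leq\mu$, because $x>\mu$ would give $\cE>\mu/12\geq f$. Hence $a\leq2m$, and \eqref{SUPP} yields
$$
P\leq\frac Ct\,e^{g-\cE}\qquad\text{where}\qquad t=\frac{x}{\sqrt\mu}\geq1.
$$
It remains to prove that $g\leq\log t+C$. We have $x^2=4(\mu+2x)\cE\leq12\mu f$. So \eqref{GAIN} leads to
$$
g\leq\frac{xf}{2\mu}-\frac{x^3}{2\mu^2}\Bigl(1-\frac{f}{2x}-\frac f\mu-\frac{2x}{\mu}\Bigr)\leq\frac{xf}{2\mu}-\frac{x^3}{2\mu^2}+\frac{Cf^2}{\mu}.
$$
For fixed $\mu$, the last expression is maximal when $x^2=\mu f/3$. By the definition of $f$,
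$$
g\leq\frac{f^{3/2}}{3\sqrt{3\mu}}+C=\frac{\log\mu}{6}+C.
$$
This proves the claim when $t\geq\mu^{1/6}$. For $1\leq t\leq\mu^{1/6}$, we use instead $g-\log t\leq tf/(2\sqrt\mu)-\log t$. The right-hand side is convex in $t$. At the two endpoints, it is at most
$$
\frac{f}{2\sqrt\mu}\qquad\text{and}\qquad\frac{(\log\mu)^{2/3}}{2}-\frac{\log\mu}{6},
$$
respectively, and both quantities are bounded above by a universal constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-CI}]
Assume first that $\theta\leq0$. By \eqref{STAR}, the left-hand side of \eqref{CI} is at most
$$
\dP_\theta\bigl(|\wh\theta_T-\theta|\geq x\bigr)+\dP_\theta(\theta_T^\flat\geq\theta+x)+\dP_\theta(\theta_T^\sharp\geq\theta+x).
$$
The first term is at most $\beta_T(\theta,x)$ by \cite[Theorem 3.1]{BR16}. The other two are at most $C\beta_T(\theta,x)$, by Lemmas \ref{L-FLAT}, \ref{L-SHARP} and \ref{L-BETA}.

If $\theta>0$, we deduce from $\wh\theta_T\leq\theta_T^*\leq R_T$ that
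$$
\dP_\theta\bigl(|\theta_T^*-\theta|\geq x\bigr)\leq\beta_T(\theta,x)+\dP_\theta(R_T\geq\theta+x).
$$
By \eqref{RT}, the last probability is at most $8e^{-T\cE(\theta,x)}$ if $x\geq\theta$. If $x\leq\theta$, it is at most $\min(1,8(\theta/x)e^{-\theta T})\leq8e^{-L}$, with $L$ as in Lemma \ref{L-BETA}. In both cases, that lemma bounds it by $8\beta_T(\theta,x)$, and \eqref{CI} is proved. Finally, \eqref{CLASS} follows from \eqref{CI} and the upper bound of Lemma \ref{L-BETA}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-CIE}]
If $U_T\geq1$, then $U_T+3U_T^{2/3}\geq2+\ve_T$. This means that $\theta_T^\sharp\geq R_T$, and so $\theta_T^*=R_T$. Consequently,
$$
\dP_\theta\bigl(|\theta_T^*-\theta|\geq x\bigr)\leq\dP_\theta\bigl(|R_T-\theta|\geq x\bigr)+\dP_\theta\bigl(|X_T|<\sqrt T\bigr),
$$
and \eqref{CIE} follows from \eqref{RT} and \eqref{DENS}.
\end{proof}

\end{document}
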